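# Bounding Action-Dependent Relevance Errors: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who learns from logged data must find out which context types matter for each action. Atan, Tekin, Xu and van der Schaar proposed the algorithm LEAR-ICT for this task and stated exponential bounds on its relevance error and total error. This paper gives a short, self-contained proof of both bounds with the original constants. The proof writes the relevance metric as a maximum over subsets, after which one application of Hoeffding's inequality controls the whole metric. It also yields a bound that does not depend on how often individual context values occur. The original statements contain random counts and allow arbitrary logging strategies. We make their meaning precise, and show by counterexamples that some restriction on logging is unavoidable.

## I. Introduction

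In a logged bandit dataset, each record contains a context vector, an action and the reward of that action. LEAR-ICT [1] groups the records of an action into *cells* according to the value of one context type. It scores the type by the weighted distance of the cell means from the overall mean, and keeps the types with the highest scores. The main guarantee for the algorithm is the relevance error bound [1, Theorem 1], from which the total error bound [1, Theorem 2] follows.

The score is awkward to analyze because it combines three dependent random quantities: the cell means, the cell weights and the overall mean. None of them needs to be estimated separately. The weights cancel the denominators of the cell means, and subtracting the overall mean only forms a convex combination of ordinary sample averages, up to sign.

The contributions are as follows:

- We prove both bounds from a single concentration lemma, using only the inequalities of Hoeffding and Jensen. The counts in the bounds are random, and we average over them.
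- We cover two further readings of the bounds: as confidence statements at the observed counts, and as literal inequalities with the counts fixed. The second takes only a triangle inequality and gains a factor of two.
- We show that the bounds are false for unrestricted logging strategies, and that the relevance bound is false conditionally on the counts. This is why our statements carry a sampling assumption that [1] does not state.

## II. Related Work

The closest work is [1], which builds on the online relevance problem of [2]. Its proof sketch takes a union bound over the events that an irrelevant type outranks a given relevant type, and applies a Chernoff bound after further reductions. The details are deferred to a supplement that was not available to us, so our comparison is with the sketch. We use no result of [1] and do not treat its second algorithm, LEAR-CCT.

Atan, Zame, Feng and van der Schaar [3] observe that logging biases plain sample means, and they analyze an importance-weighted score. Their deviation bound uses the empirical Bernstein inequality and has separate terms for the cell means, the overall mean and the cell probabilities. We borrow their population version of the score. In contrast to their analysis, we bound the deviation of the unweighted score in one step.

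Our technique comes from distribution estimation. Writing an $\ell_1$ norm as a maximum over subsets is Scheffé's identity [4]. Combining it with a union bound is the standard way to control an empirical distribution [5]. For binary rewards, the score is half of the $L_1$ independence statistic, whose large deviations were studied by Gretton and Györfi [6]. What we add is the treatment of the empirical centering in (5) below and the passage to the bounds of [1]. The effects of adaptive sampling and conditioning on sample means, which lie behind two of our counterexamples, are studied in [7], [8].

## III. Problem Formulation

We follow the notation of [1]. The context types are $\mathcal D=\{1,\dots,D\}$ and the actions are $\mathcal A=\{1,\dots,K\}$. An instance consists of a context vector $\boldsymbol x\in\prod_d\mathcal X_d$ and rewards $(y_a)_{a\in\mathcal A}$, drawn from an unknown distribution. For each of $N$ instances, the dataset records the context vector, one action and the reward of that action.

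For $\mathcal S\subseteq\mathcal D$, let $\bar y_a^{\mathcal S}(\boldsymbol x_{\mathcal S})=\mathbb E[y_a\mid\boldsymbol x_{\mathcal S}]$, and let $\bar y_a=\mathbb E[y_a]$.

**Definition 1.** *The relevant set $\mathcal R(a)$ is the minimal set of types for which $\mathbb E[y_a\mid\boldsymbol x]=\bar y_a^{\mathcal R(a)}(\boldsymbol x_{\mathcal R(a)})$.*

Let $N_a$ be the number of records with action $a$, and let $\hat y_a$ be their mean reward. Those among them that agree with $\boldsymbol x_{\mathcal S}$ form a cell, with count $N_a^{\mathcal S}(\boldsymbol x_{\mathcal S})$ and mean reward $\hat y_a^{\mathcal S}(\boldsymbol x_{\mathcal S})$. Empty cells are given arbitrary means. We write $d$ for $\{d\}$.

## IV. Algorithm

### A. Assumptions

**Assumption 1. (Assumptions of [1])**

- **A1.** Each $\mathcal X_d$ is finite, with $M_d\triangleq|\mathcal X_d|\le M$.
- **A2.** Rewards lie in $[0,1]$.
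- **A3.** The context types are independent.

Independence in (A3) means mutual independence. The formula displayed in [1] is pairwise, which is insufficient (Section VI-A).

**Assumption 2. (Sampling Assumption)**

- **S.** The instances are i.i.d., and the sequence of logged actions is independent of them.

The action sequence may otherwise be arbitrary. Under (S) we condition on it throughout, so each $N_a$ is a constant. Section V-C gives an alternative to (S).

### B. LEAR-ICT

As in the analysis of [1], the number of types to be selected for action $a$ is $|\mathcal R(a)|$.

**Step 1:** For each action and type, compute the relevance metric
$$h_d(a)\triangleq\sum_{v\in\mathcal X_d}\frac{N_a^d(v)}{N_a}\,\bigl|\hat y_a^d(v)-\hat y_a\bigr|.$$

**Step 2:** Let $\hat{\mathcal R}(a)$ consist of the $|\mathcal R(a)|$ types with the largest metric.

**Step 3:** At context $\boldsymbol x$, choose an action that maximizes $\hat y_a^{\hat{\mathcal R}(a)}(\boldsymbol x_{\hat{\mathcal R}(a)})$.

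Ties are broken arbitrarily.

## V. Performance Analysis

### A. Error Metrics

The relevance error is $P_{\rm rel}(a)\triangleq\mathbb P(\hat{\mathcal R}(a)\ne\mathcal R(a))$. For a fixed context $\boldsymbol x$ and $\epsilon>0$, the total error $P^\epsilon_{\rm err}(\boldsymbol x)$ is the probability that the expected reward of the chosen action at $\boldsymbol x$ is more than $\epsilon$ below the optimum. Define
$$\Delta^d_{\rm ICT}(a)\triangleq\sum_{v\in\mathcal X_d}\frac{N_a^d(v)}{N_a}\,\bigl|\bar y_a^d(v)-\bar y_a\bigr|,$$
$$B_a\triangleq4\sum_{d\in\mathcal D}\sum_{r\in\mathcal R(a)}\sum_{v\in\mathcal X_d}\exp\Bigl(-\tfrac18\Delta^r_{\rm ICT}(a)^2N_a^d(v)\Bigr),\tag{1}$$
$$C_a\triangleq2\exp\Bigl(-\tfrac12\epsilon^2N_a^{\mathcal R(a)}(\boldsymbol x_{\mathcal R(a)})\Bigr).\tag{2}$$
The right-hand sides of Theorems 1 and 2 of [1] are exactly $B_a$ and $\sum_a(C_a+B_a)$.

If $\mathcal R(a)$ is empty, no relevance error can occur. If it is nonempty and $N_a=0$, we set $\Delta^d_{\rm ICT}(a)=0$, and every relevance bound below is trivial. We exclude both cases when bounding $P_{\rm rel}(a)$.

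We use Hoeffding's inequality [9] in the following form. If $W$ is the average of $n$ independent variables, each confined to an interval of length one, then
$$\mathbb P(|W-\mathbb EW|\ge s)\le2e^{-2ns^2}\qquad(s\ge0).\tag{3}$$

### B. Theoretical Analysis of LEAR-ICT

Fix an action $a$, put $n=N_a$, and drop $a$ from the notation where possible. The population version of $h_d$ is
$$g_d\triangleq\mathbb E\bigl|\bar y^d(x_d)-\bar y\bigr|.$$

**Lemma 1. (Concentration of the Relevance Metric)** *Under (A1), (A2) and (S), for every type $d$ and $t\ge0$,*
$$\mathbb P(|h_d-g_d|\ge t)\le2^{M_d+1}e^{-nt^2/2}.$$

*Proof.* Let $\hat{\mathbb E}$ denote the average over the $n$ records. For $U\subseteq\mathcal X_d$, let $\mathbf 1_U$ be the indicator of $x_d\in U$, and put
$$c(U)=\mathbb E[(y-\bar y)\mathbf 1_U],\qquad\hat c(U)=\hat{\mathbb E}[(y-\bar y)\mathbf 1_U].$$
If the entries of a vector sum to zero, its $\ell_1$ norm is twice its largest subset sum. Hence
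$$g_d=2\max_Uc(U),\qquad h_d=2\max_U\hat{\mathbb E}[(y-\hat y)\mathbf 1_U].\tag{4}$$
Put $q=\hat{\mathbb E}\mathbf 1_U\in[0,1]$. Since $\hat c(U)+\hat c(U^c)=\hat y-\bar y$ and $c(U)+c(U^c)=0$,
$$\hat{\mathbb E}[(y-\hat y)\mathbf 1_U]-c(U)=(1-q)\,(\hat c-c)(U)-q\,(\hat c-c)(U^c).\tag{5}$$
Therefore $|h_d-g_d|\le2\max_U|\hat c(U)-c(U)|$. Each $\hat c(U)$ is an average of $n$ i.i.d. variables in $[-\bar y,1-\bar y]$ with mean $c(U)$. Apply (3) with $s=t/2$ and sum over the $2^{M_d}$ subsets. □

**Theorem 1. (Relevance Error Bound)** *Let $g=\min_{r\in\mathcal R(a)}g_r$. Under (A1)–(A3) and (S),*
$$P_{\rm rel}(a)\le\sum_{d\in\mathcal D}2^{M_d+1}e^{-N_ag^2/8}\tag{6}$$
*and*
$$P_{\rm rel}(a)\le\mathbb E[B_a].\tag{7}$$

*Proof.* If $d\notin\mathcal R(a)$, then $x_d$ is independent of $\boldsymbol x_{\mathcal R(a)}$, so
$$\bar y^d(x_d)=\mathbb E\bigl[\bar y^{\mathcal R(a)}(\boldsymbol x_{\mathcal R(a)})\mid x_d\bigr]=\bar y.\tag{8}$$
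Thus $g_d=0$ for irrelevant types, while $g_d\ge g$ for relevant ones. An error therefore requires $|h_d-g_d|\ge g/2$ for some $d$. By Lemma 1, the probability $p_d$ of this event is at most $2^{M_d+1}e^{-ng^2/8}$, which proves (6).

It remains to compare this estimate with (1). Define the decreasing convex function
$$F(s)\triangleq4\sum_{d\in\mathcal D}M_d\,e^{-ns/(8M_d)}.$$
Fix a relevant type $r$ with $g_r=g$, and put $\Delta=\Delta^r_{\rm ICT}$. We claim that
$$P_{\rm rel}(a)\le F(2g^2)\qquad\text{and}\qquad F(\Delta^2)\le B_a.\tag{9}$$
The first inequality is trivial if $g=0$. Otherwise, $p_d=0$ when $M_d=1$, because then $h_d=g_d=0$. When $M_d\ge2$,
$$p_d\le p_d^{2/M_d}\le8e^{-ng^2/(4M_d)}\le4M_d\,e^{-ng^2/(4M_d)},$$
and summing over $d$ gives the first inequality. For the second, keep only this $r$ in (1) and apply Jensen's inequality to the $M_d$ counts $N^d(v)$, whose average is $n/M_d$.

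Finally, $\Delta$ is an average of $n$ i.i.d. variables in $[0,1]$ with mean $g$. Hence $\mathbb E\Delta^2\le g^2+1/n\le\max(2g^2,2/n)$. By (9) and Jensen's inequality,
$$\mathbb E[B_a]\ge F(\mathbb E\Delta^2)\ge\min\{F(2g^2),F(2/n)\}\ge P_{\rm rel}(a),$$
since $F(2/n)\ge4e^{-1/4}>1$. □

**Theorem 2. (Total Error Bound)** *Under (A1)–(A3) and (S), for every $\boldsymbol x$ and $\epsilon>0$,*
$$P^\epsilon_{\rm err}(\boldsymbol x)\le\mathbb E\sum_{a\in\mathcal A}(C_a+B_a).$$

*Proof.* Let $E_a$ be the event that $\hat y_a^{\mathcal R(a)}(\boldsymbol x_{\mathcal R(a)})$ differs from $\bar y_a^{\mathcal R(a)}(\boldsymbol x_{\mathcal R(a)})$ by more than $\epsilon/2$. If all relevant sets are found and no $E_a$ occurs, Step 3 loses at most $\epsilon$.

Condition on which records belong to the cell that defines $E_a$. Their rewards are then independent with mean $\bar y_a^{\mathcal R(a)}(\boldsymbol x_{\mathcal R(a)})$, so (3) bounds the conditional probability of $E_a$ by $C_a$. This also holds for an empty cell, where $C_a=2$. Take expectations, add (7), and sum over $a$. □

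**Corollary 1. (Sample Complexity Bound)** *In the setting of Theorem 1, let $g>0$ and $0<\delta<1$. Then $P_{\rm rel}(a)\le\delta$ whenever*
$$N_a\ge\frac8{g^2}\Bigl((M+1)\log2+\log\frac D\delta\Bigr).$$

This follows by substitution in (6), and holds for any number of relevant types.

### C. Other Readings of the Bounds

The proof of the two bounds is complete. This subsection treats the counts in two ways other than averaging. The first evaluates the bound at the observed counts.

**Corollary 2. (Bound at the Observed Counts)** *Under (A1)–(A3) and (S), for $0<\delta<1$,*
$$\mathbb P\bigl(\hat{\mathcal R}(a)\ne\mathcal R(a)\text{ and }B_a\le\delta\bigr)\le\delta.$$

*Proof.* Choose $t>0$ with $F(t^2)=\delta$. If $t^2\le2g^2$, then (9) gives $P_{\rm rel}(a)\le\delta$. Otherwise $g<3t/4$, and (9) and (3) give
$$\mathbb P(B_a\le\delta)\le\mathbb P(\Delta\ge t)\le2e^{-nt^2/8}\le F(t^2)=\delta.\qquad\square$$

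Together with the conditional bound on $E_a$, this covers the total error too. For constants $\delta_a,\delta_a'\in(0,1)$, a loss above $\epsilon$ occurs jointly with $B_a\le\delta_a$ and $C_a\le\delta_a'$ for all $a$ with probability at most $\sum_a(\delta_a+\delta_a')$.

The second reading is the convention suggested by the statements and sketches of [1].

- **S′.** The counts are constants, and each cell mean obeys the Chernoff–Hoeffding bound
$$\mathbb P\bigl(|\hat y_a^{\mathcal S}(\boldsymbol x_{\mathcal S})-\bar y_a^{\mathcal S}(\boldsymbol x_{\mathcal S})|\ge s\bigr)\le2e^{-2s^2N_a^{\mathcal S}(\boldsymbol x_{\mathcal S})}\qquad(s\ge0).$$

For example, (3) gives (S′) when the contexts of each action are fixed in their population proportions and the rewards are drawn independently given the contexts.

**Proposition 1. (Bounds with Fixed Counts)** *Under (A1)–(A3), for every logging strategy that satisfies (S′),*
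$$P_{\rm rel}(a)\le\tfrac12B_a,\qquad P^\epsilon_{\rm err}(\boldsymbol x)\le\sum_{a\in\mathcal A}\bigl(C_a+\tfrac12B_a\bigr).$$

*Proof.* Let $\eta$ be the largest value of $|\hat y^j(v)-\bar y^j(v)|$ over nonempty single-type cells. An error gives a relevant $r$ and an irrelevant $d$ with $h_r\le h_d$. The mean $\hat y$ is a weighted average of the $\hat y^d(v)$, so (8) gives $|\hat y-\bar y|\le\eta$. The triangle inequality then gives $|h_j-\Delta^j_{\rm ICT}|\le2\eta$ for all $j$. Since $\Delta^d_{\rm ICT}=0$,
$$\Delta^r_{\rm ICT}-2\eta\le h_r\le h_d\le2\eta.$$
Thus $\eta\ge\frac14\min_{r\in\mathcal R(a)}\Delta^r_{\rm ICT}$. Summing (S′) over the cells bounds the probability of this event by half of the terms of (1) that belong to the minimizing $r$. The total error bound follows as in Theorem 2, with (S′) bounding $\mathbb P(E_a)$. □

### D. Comparison with the Earlier Analyses

- **Fewer estimates.** Identity (5) replaces the separate control of cell means, cell probabilities and the overall mean used in [3]. Lemma 1 has no random denominators and needs no conditioning on contexts.
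- **One threshold.** The sketch in [1] compares each relevant type with the irrelevant ones, and its bound sums over pairs of types. Here the deterministic threshold $g/2$ separates all types at once, so (6) has $D$ terms.
- **No dependence on rare values.** A single unobserved value of an irrelevant type makes $B_a\ge4$. The exponent in (6) contains the full sample size $N_a$, however the records are spread over the cells.

## VI. Counterexamples

In each example there are two actions, $y_a$ is Bernoulli given the context, and the other action has constant reward $1/2$.

### A. Logging That Depends on the Context

Let $\boldsymbol x$ be uniform on $\{-1,1\}^3$, with
$$\mathbb E[y_a\mid\boldsymbol x]=\tfrac12+\tfrac1{12}(x_1+x_2+4x_1x_2).$$
Then (A1)–(A3) hold, $\mathcal R(a)=\{1,2\}$, and $\Delta^1_{\rm ICT}=\Delta^2_{\rm ICT}=1/12$ whenever $N_a>0$. Log action $a$ with probability $\frac12+\frac14x_1x_2x_3$. All counts diverge as $N\to\infty$, so both bounds of [1] tend to zero almost surely and in mean.

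Given the action sequence, the records of $a$ are i.i.d. with context distribution $Q(\boldsymbol x)=\frac18(1+\frac12x_1x_2x_3)$. Under $Q$, the types are uniform and pairwise independent, and $\mathbb E_Q[x_1x_2\mid x_3]=x_3/2$. Lemma 1 does not use (A3), so it applies to $Q$ and gives
$$(h_1,h_2,h_3)\to\bigl(\tfrac1{12},\tfrac1{12},\tfrac16\bigr)\quad\text{in probability}.$$
With probability tending to one, the algorithm selects $\{1,3\}$ or $\{2,3\}$. Hence $P_{\rm rel}(a)\to1$.

At $\boldsymbol x=(-1,-1,-1)$, either selection gives a reward estimate tending to $7/24$, while the true mean is $2/3$. Hence $P^\epsilon_{\rm err}(\boldsymbol x)\to1$ for $\epsilon<1/6$.

Taking $Q$ as the population distribution, with logging as in (S), shows that pairwise independence cannot replace (A3).

### B. Logging That Depends on the History

Let $\boldsymbol x$ be uniform on $\{-1,1\}^2$, with $\mathbb E[y_a\mid\boldsymbol x]=\frac12+\frac14x_1$. Then $B_a=4\sum_{d,v}e^{-N^d(v)/128}$.

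Log $a$ for 800 rounds. Let $G$ be the event that at this point all four counts equal 400 and $h_2>h_1$. It has probability $p>0$, since it occurs when each context vector appears 200 times and every reward equals $(1+x_2)/2$. On $G$, never log $a$ again. Otherwise, log it in every later round.

Then $P_{\rm rel}(a)\ge p$, whereas $\mathbb E[B_a]\to16e^{-400/128}p<p$ as $N\to\infty$. So (7) can fail even when the logging strategy ignores the current context.

### C. Conditioning on the Counts

Use the distribution of Section VI-B and always log $a$, so that (S) holds. Let $n=2k^4$, and condition on $N^1(-1)=k$ and $N^2(1)=n/2$. Then
$$B_a\le16e^{-k/128},\qquad nh_1\le2k,\qquad nh_2=\Bigl|\sum_{i=1}^nx_2(i)y(i)\Bigr|.$$
Given the contexts, the last sum has independent bounded terms, each of variance $3/16$. By the Berry–Esseen theorem, it lies in $[-2k,2k]$ with probability $O(k/\sqrt n)=O(1/k)$. As $k\to\infty$, the conditional error probability therefore tends to one while $B_a$ tends to zero. In particular, (S′) cannot be obtained by conditioning an i.i.d. sample on its counts.

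## VII. Conclusions

The relevance metric of LEAR-ICT is twice a maximum of empirical covariances, and its deviation is controlled by averages of bounded i.i.d. variables. This gives the relevance and total error bounds of [1] with their original constants, together with a bound that is insensitive to rare context values. The bounds require a sampling assumption. Without one, the algorithm can select the wrong types with probability tending to one.

## References

[1] O. Atan, C. Tekin, J. Xu, and M. van der Schaar, "Discovering action-dependent relevance: Learning from logged data," manuscript.

[2] C. Tekin and M. van der Schaar, "Discovering, learning and exploiting relevance," in *Advances in Neural Information Processing Systems*, 2014.

[3] O. Atan, W. R. Zame, Q. Feng, and M. van der Schaar, "Constructing effective personalized policies using counterfactual inference from biased data sets with many features," arXiv:1612.08082.

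[4] H. Scheffé, "A useful convergence theorem for probability distributions," *Annals of Mathematical Statistics*, vol. 18, pp. 434–438, 1947.

[5] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Inequalities for the $L_1$ deviation of the empirical distribution," Hewlett-Packard Laboratories, Tech. Rep., 2003.

[6] A. Gretton and L. Györfi, "Consistent nonparametric tests of independence," *Journal of Machine Learning Research*, vol. 11, pp. 1391–1423, 2010.

[7] X. Nie, X. Tian, J. Taylor, and J. Zou, "Why adaptively collected data have negative bias and how to correct for it," arXiv:1708.01977.

[8] J. Shin, A. Ramdas, and A. Rinaldo, "On conditional versus marginal bias in multi-armed bandits," arXiv:2002.08422.

[9] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
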